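# Symmetry Breaking in the Price Formation Process with High Frequency Participants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the pro-rata orderbook game of Lachapelle, Lasry, Lehalle and Lions, with identical buy and sell sides and a common waiting cost. We keep its minimum liquidity rule, discard the impatient orders that this rule blocks, and let indifferent traders randomize. The value functions are known to be antisymmetric if the equilibrium is unique. We show that uniqueness and antisymmetry both fail when strategic traders are fast enough. There is then an equilibrium in which sellers provide liquidity, while no buyer ever does unless forced to. Let $\lambda$ be the rate of fast strategic orders, $B$ the volume rate of all other orders, and $\varepsilon$ the normalized waiting cost. For bounded order sizes and $\lambda/\varepsilon\to\infty$, this equilibrium exists once $B$ is below $\sqrt{\varepsilon\lambda}$ by a suitable subpolynomial factor. For a single group of traders, the square root scale is optimal. If the other traders are fixed and $\lambda\to\infty$, almost all stationary volume in this equilibrium trades at the ask, and the mean transaction price exceeds the fair price.

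## 1 Introduction

In an electronic market, liquidity comes from participants who could equally well consume it. A limit order earns a better price than a market order, but its owner has to wait, and the wait depends on the choices of later traders. It is natural to expect that a market with identical buyers and sellers treats its two sides alike, and that faster participants help it to do so.

Lachapelle, Lasry, Lehalle and Lions [2016], hereafter LLLL, built a mean field game for this situation. It continues the waiting cost models of Foucault, Kadan and Kandel [2005] and Roşu [2009]. LLLL prove that the two value functions are mirror images, provided the equilibrium equations have a unique solution (their Section 4.2). They note that the equations have the form of a monotone system. Their numerical tests suggest that High Frequency Traders (HFT) replace two symmetric liquidity imbalances by a single balanced state.

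We ask how far these statements can be strengthened. Our answer is an example, which we call a *polarized equilibrium*. In it, buyers consume liquidity whenever the rules allow. Under the conventions of Section 3, we obtain three results.

- Polarized equilibria exist when strategic traders are fast enough (Theorem 5.1). The uniqueness hypothesis can therefore be neither proved in general nor dropped.
- For a single group of traders, the range of parameters in this result has the optimal exponent (Theorem 5.5 and Corollary 6.1).
- Take any fixed population of investors with some impatient flow, and add sufficiently fast HFT with the same waiting cost. The market then has an equilibrium with a permanent price bias (Theorem 6.2). So the stabilizing effect of HFT cannot hold for all equilibria at all speeds.

Section 2 reviews related work and Section 3 sets out the model. Section 4 gives two tools valid for all strategies. Section 5 constructs the equilibrium and Section 6 draws the consequences. The longer proofs are in the Appendix.

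## 2 Symmetry and uniqueness: a short overview

Uniqueness in mean field games usually comes from aversion to crowding, expressed by the monotonicity condition of Lasry and Lions [2007]. Standard examples of symmetry breaking reward conformity instead; see Hajek and Livesay [2019] and Rezaei Lori and Grover [2026].

The orderbook game looks like a crowding game, since a new limit order dilutes the orders already in its queue and worsens their price. For a single processor sharing queue, Altman and Shimkin [1998] do obtain a unique symmetric equilibrium, with a possibly randomized threshold. Several equilibria can appear when an exogenous service rate increases with the queue length [Burnetas and Dimitrakopoulos, 2017].

Self-fulfilling illiquidity is an old idea in finance. It can come from entry costs [Pagano, 1989] or from opacity [Cespa and Vives, 2023]. Closest in spirit to our result, Gayduk and Nadtochiy [2018] show that one side of a book can vanish at high trading frequency. In their model the trigger is a small directional belief. Here the data are exactly symmetric and there is no private information. We know of no earlier proof of uniqueness or non-uniqueness for the two-queue game of LLLL.

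## 3 Model

### 3.1 The orderbook

**Order flows.** Quantities are counted in lots. The state $(x,y)\in\{1,2,\dots\}^2$ gives the sizes of the ask and bid queues, and $(X_t,Y_t)$ is the state at time $t$. Strategic orders, called SOR (Smart Order Router) orders, either *post* in their own queue or *consume* the opposite one. Non-SOR orders can only consume. Each side receives independent Poisson flows of

- fast SOR orders of size $1$, at rate $\lambda$;
- other SOR orders of size $j\in\{1,\dots,L\}$, at rate $\alpha_j\ge0$;
- non-SOR orders of size $j\in\{1,\dots,L\}$, at rate $\beta_j\ge0$.

We assume $\beta_{j_*}>0$ for some size $j_*$. Orders of the last two kinds are called *slow*. Their volume rate on each side is $B=\sum_j j(\alpha_j+\beta_j)$.

The single group model of LLLL is $L=1$, $\alpha_1=0$, $\beta_1=\lambda^-$. Their Test 5, with Institutional Investors and HFT, has $L=4$, $\alpha_4=\beta_4=1/2$ and $\lambda=4$.

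**Transaction prices.** A buy order of size $j$ trades at $P+\delta j/(x-j)$, and a sell order at $P-\delta j/(y-j)$. Here $P$ is the fair price and $\delta$ the market depth. Resting orders are filled pro rata and cannot be cancelled.

**Minimum liquidity rule.** An order of size $j$ can consume only a queue of size at least $2j$. Otherwise it is forced to post if it is an SOR order, and it is lost if it is not.

For one group, this is the boundary condition of LLLL. For several groups, it expresses their requirement that prices stay in $[P-\delta,P+\delta]$. They do not specify what happens to blocked non-SOR orders. If these were posted, $X-Y$ would be a symmetric random walk and no invariant probability would exist.

**Waiting costs and units.** As in the reference case of LLLL, the waiting cost $c_iq_i$ is the same for all groups. We write it as $\delta\varepsilon$ and set
$$N=\sqrt{\lambda/\varepsilon},\qquad b=B/\lambda .$$
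In the value functions and in all proofs, time is rescaled so that fast orders have rate $1$. The waiting cost is then $N^{-2}$ in units of $\delta$, and the slow volume rate is $b$.

### 3.2 Value functions and equilibria

A *routing* assigns a posting probability to each side, size and state. Fix one, and consider an order resting in the bid queue at time $0$. Let $S_t$ be its unfilled fraction, so that an execution of size $j$ multiplies $S$ by $1-j/y$. Its mean waiting time and mean premium are
$$W(x,y)=\mathbb E\int_0^\infty S_t\,dt,\qquad G(x,y)=\mathbb E\sum_{\text{executions}}S_{t-}\frac{j^2}{Y_{t-}(Y_{t-}-j)} .$$
Put $V=G-W/N^2$, and define $U$ in the same way for the ask queue. The value functions of LLLL are $u=P+\delta U$ and $v=P-\delta V$, with the buyers' waiting cost signed as in their equation (Bid).

Let $r_j^{s+},r_j^{s-},r_j^{b+},r_j^{b-}$ be the rates at which sell and buy orders of size $j$ post ($+$) or consume ($-$). When finite, $V$ solves
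$$
\begin{aligned}
0={}&\textstyle\sum_j r_j^{s-}\big[\frac{j^2}{y(y-j)}+(1-\frac jy)V(x,y-j)-V(x,y)\big]&&\leftarrow\text{a seller consumes}\\
&+\textstyle\sum_j r_j^{s+}\,[V(x+j,y)-V(x,y)]&&\leftarrow\text{a seller posts}\\
&+\textstyle\sum_j r_j^{b-}\,[V(x-j,y)-V(x,y)]&&\leftarrow\text{a buyer consumes}\\
&+\textstyle\sum_j r_j^{b+}\,[V(x,y+j)-V(x,y)]&&\leftarrow\text{a buyer posts}\\
&-N^{-2}.
\end{aligned}
$$
Write $\mathcal AV$ for the part that is linear in $V$. For any $\varphi$ of at most linear growth, $S_t\varphi(X_t,Y_t)-\int_0^tS_s\,\mathcal A\varphi(X_s,Y_s)\,ds$ is a martingale.

**Definition 3.1.** A routing is an *equilibrium* if $U$ and $V$ are finite and every unforced decision is optimal. That is, an SOR order of size $j$ posts if
$$U(x+j,y)>-\frac j{y-j}\quad\text{(seller)},\qquad V(x,y+j)>-\frac j{x-j}\quad\text{(buyer)},$$
and consumes if the reverse strict inequality holds. An equilibrium is *polarized* if buyers consume whenever $x\ge2j$.

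LLLL break ties in favor of consuming. We allow randomization at exact ties, as is usual in queueing games. In our notation, their antisymmetry property reads $U(x,y)=V(y,x)$.

## 4 The price formation dynamics

The results of this section hold for every routing, and for both sides of the book.

### 4.1 Pro-rata execution

Let $\bar Y_t=\max_{s\le t}Y_s$ and $g(y)=2L(1+\log y)/y$.

**Lemma 4.1.** *The ratio $Y_t/S_t$ is constant between postings at the bid. Moreover,*
$$Y_t\ge S_t\bar Y_t,\qquad 1-S_t\le\sum_{\text{executions at }s\le t}\frac j{\bar Y_{s-}}. \tag{1}$$
*We have $G(x,y)\le g(y)$ and, if $b\le1$, $W(x,y)\ge y/4$.*

*Proof.* Executions preserve $Y/S$ and postings increase it. Hence $Y_t/S_t\ge Y_s$ for $s\le t$. An execution therefore lowers $S$ by $S_{s-}j/Y_{s-}\le j/\bar Y_{s-}$. This proves (1).

If $b\le1$, then (1) gives $\mathbb ES_t\ge1-2t/y$, so $W\ge y/4$.

Finally, $g$ is nonincreasing, and $j^2/(y-j)\le2Lj/y\le2L\log\frac y{y-j}$ for $y\ge2j$. So the collected premium plus $S_tg(Y_t)$ never increases. ∎

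### 4.2 The imbalance

Let $k=x-y$. A sell order raises $k$ by its size whether it posts or consumes, and a buy order lowers it likewise. Let $Z_t$ be the sell volume minus the buy volume that has arrived by time $t$, and let $Z_t^*=\sup_{s\le t}|Z_s|$. Then $Z$ is a symmetric random walk, and
$$k_t=k_0+Z_t+(\text{lost buy volume})-(\text{lost sell volume}). \tag{2}$$

**Lemma 4.2.** *Let $k_0\in(p,p+\ell)$, where $\ell\ge L$ and $16b\ell\le1$. The exit time $\tau$ of $k$ from this interval satisfies $\mathbb E\tau\le2\ell(k_0-p+L)$. If $k_0-p\ge L$, the exit is at the top with probability at least $(k_0-p)/(4\ell)$. The same holds with the ends exchanged.*

*Proof.* The function $(k-p+L)(p+\ell+L-k)$ is nonnegative up to time $\tau$. Fast orders give it drift $-2$, and slow orders add at most $6b\ell\le1$. This bounds $\mathbb E\tau$.

If $k_0-p\ge L$, it follows that $\mathbb Ek_\tau-p\ge k_0-p-2b\,\mathbb E\tau\ge(k_0-p)/2$. Now $k_\tau-p$ is at most $2\ell$ at the top and at most $0$ at the bottom. ∎

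## 5 Equilibrium analysis

### 5.1 Polarized equilibria

**Theorem 5.1.** *For every $L$ there are constants $K$ and $N_0$ such that a polarized equilibrium exists whenever*
$$N\ge N_0\qquad\text{and}\qquad B\le\sqrt{\varepsilon\lambda}\;e^{-K\sqrt{\log N}}. \tag{3}$$
*In this equilibrium:*

1. *$V<0$ everywhere, and every SOR buyer who is allowed to consume strictly prefers to;*
2. *when $x\le0.9N$, we have $U>0$ and every SOR seller posts.*

*In particular $U(x,y)\ne V(y,x)$ for $x\le0.9N$, and exchanging the two sides gives a second equilibrium.*

The mechanism is as follows. A buyer who joins a queue of size $y$ earns a premium of order at most $(\log y)/y$. If nobody follows him, at least a fraction $1/y$ of his order is still unfilled when the ask queue next becomes thin. Forced buyers then dilute this remainder, while sellers keep posting instead of trading with it. We show that the resulting wait costs more than the premium.

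For the proof, let $K_0>0$ be a constant to be chosen, and set
$$K=7K_0,\qquad H=e^{K_0\sqrt{\log N}},\qquad n=\lfloor0.9N\rfloor,\qquad y_1=\frac N{100H}.$$
Then (3) says $bN\le H^{-7}$. We take $N$ large in terms of $L$ and $K_0$. Until the end of Section 5.3, **buyers consume whenever allowed**. In particular, nothing is posted at the bid while $x\ge2L$.

### 5.2 The sellers

**Proposition 5.2.** *There is a sellers' routing for which $U$ is finite and all unforced sellers' decisions are optimal. For some integer $R$ with $N\le R\le C(L)N\sqrt{\log N}$, it satisfies:*

1. *$U>0$ for $x\le n$, and SOR sellers post if $x\le n$ or $xy\le N^2/3$;*
2. *SOR sellers consume if $x\ge R-L$ and $y\ge N$.*

We fix this routing from now on.

**Proposition 5.3.** *The book has a unique invariant probability $\pi$, which is carried by $\{\min(x,y)\le R\}$. The function $W$ is finite.*

The proofs are in Sections A.1 and A.2.

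### 5.3 The buyers

The main estimate concerns the wait at the bid when the ask queue is thin. It is proved in Section A.3.

**Proposition 5.4.** *There is an absolute constant $c_0>0$ such that, for $x<2L$,*
$$W(x,y)\ge1.1N^2\quad\text{if }y\ge y_1,\qquad W(x,y)\ge c_0N^2(\log H)^2\quad\text{if }y\le y_1 .$$

The square in $(\log H)^2$ is what allows a subpolynomial $H$ to outweigh a premium of order $\log N$.

*Proof of Theorem 5.1.* Choose $K_0$ with $c_0K_0^2=10L$, and put $\Gamma=10L\log N$. Let $\Psi(x,y)=yW(x,y)/N^2$. We claim that at every state
$$\Psi(x,y)>2L(1+\log y)+y\min(1,2L/x). \tag{4}$$
By Lemma 4.1, this gives $V(x,y)<-\min(1,2L/x)$ for all $y$. Since $j/(x-j)\le\min(1,2L/x)$ when $x\ge2j$, consuming is then strictly optimal for buyers. Propositions 5.2 and 5.3 supply the rest of the theorem.

To prove (4), let $\tau$ be the first time at which $X<2L$. Before $\tau$ every buy order is executed, so the increments of $X$ are at most those of $Z$. Hence $\tau<\infty$ almost surely. Up to $\tau$ the process $Y$ does not increase, and $S_\tau=Y_\tau/y$. The Markov property gives
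$$\Psi(x,y)\ge\mathbb E\,\Psi(X_\tau,Y_\tau).$$

By (2), $k_{t\wedge\tau}$ is a supermartingale, and it is bounded below by $-y$. Since $Y_\tau\ge1-k_\tau$,
$$\mathbb EY_\tau\ge d:=\max(1,y-x+1)\ge y/x .$$
For large $N$ we have $\Gamma\ge1.1$ and $1.1y_1\ge\Gamma$. Proposition 5.4 and Lemma 4.1 therefore yield
$$\Psi\ge\max\Big(\Gamma,\ 1.1d,\ \frac{y^2}{4N^2}\Big),\qquad\text{and}\qquad\Psi\ge\Gamma d\quad\text{if }y\le y_1 .$$

There are three cases.

- If $y\le y_1$, the right side of (4) is at most $2L(2+\log N)d<\Gamma d$.
- If $y>y_1$ and $x\le y/100$, it is at most $y+2L(1+\log y)<1.089y\le1.1d$.
- If $y>y_1$ and $x>y/100$, it is at most $2L(101+\log y)$. This is less than $\Gamma$ when $y\le N^2$, and less than $y^2/(4N^2)$ when $y>N^2$. ∎

### 5.4 A converse

With more impatient flow, buyers must provide liquidity in every equilibrium. They cannot even confine their posting to states with a short ask queue.

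**Theorem 5.5.** *In the single group model, let $m\ge1$ be an integer such that*
$$600\,m\,\varepsilon\Big(\frac1\lambda+\frac m{\lambda^-}+\frac\lambda{(\lambda^-)^2}\Big)<1 .$$
*Then in every equilibrium, buyers post with positive probability at some state with $x>m$.*

The proof is in Section A.4.

## 6 Applications

### 6.1 Markets with a single group of traders

**Corollary 6.1.** *In the single group model, let $\lambda^-/\lambda=(\varepsilon/\lambda)^\theta$ with $\theta$ fixed. For $\varepsilon/\lambda$ small enough, a polarized equilibrium exists if $\theta>1/2$, and none exists if $\theta<1/2$.*

*Proof.* Here $b=N^{-2\theta}$. If $\theta>1/2$, then (3) holds for large $N$. If $\theta<1/2$, then $N^{-2}(1+N^{2\theta}+N^{4\theta})\to0$, and Theorem 5.5 applies with $m=1$. ∎

### 6.2 Adding High Frequency Traders

Now fix the slow population and the waiting cost, and let $\lambda$ grow. Condition (3) eventually holds. The *mean transaction price* $\bar p$ is the stationary value traded per unit time, divided by the stationary volume per unit time.

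**Theorem 6.2.** *Fix $L$, $(\alpha_j)$, $(\beta_j)$ and $\varepsilon$. There is a constant $C$ such that, for all large $\lambda$, the equilibrium constructed in Theorem 5.1 has the following stationary properties:*

1. *the share of volume traded at the bid is at most $C/N$;*
2. *$\pi(y>x)\ge1-C\sqrt{\log N}/N$;*
3. *$\bar p\ge P+\delta/(CN\sqrt{\log N})$.*

The proof is in Section A.5. The imbalances computed by LLLL come in symmetric pairs, so their effects on the price cancel over time. Here one imbalance carries almost all of the invariant measure. The price bias is small, but time averaging does not remove it. The mirror equilibrium has the opposite bias.

## 7 Conclusion

Symmetric order flows do not guarantee a symmetric market. Once strategic traders are fast enough, the expectation that buyers will not provide liquidity is self-fulfilling. For a single group, the transition occurs at $\lambda^-\approx\sqrt{\varepsilon\lambda}$, up to a subpolynomial factor.

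The result has limits. The construction uses the minimum liquidity rule, which keeps the last lot of a queue from being filled, and sellers may need to randomize at ties. The constants are large, so we make no claim about the parameter values in the numerical tests of LLLL. We also leave open whether the factor $e^{-K\sqrt{\log N}}$ in (3) is necessary.

## Appendix A: Proofs

In Sections A.1–A.3, buyers consume whenever allowed. Starting from $(x,y)$, we then have
$$X_t\le x+3L+2Z_t^*,\qquad Y_t\le y+5L+2Z_t^*. \tag{5}$$
The first bound holds because the increments of $X$ are at most those of $Z$ while $X\ge2L$. For the second, no sell order is lost while $k\le-2L$, so $-k_t\le y+3L+2Z_t^*$. Also $Y\le2L-k$ just after any posting at the bid.

### A.1 Proof of Proposition 5.2

**A fixed point.** Let $\mathcal K$ be the set of sellers' routings that post when forced and when $x=1$. It is convex and compact in the product topology. Let $S^a$ be the unfilled fraction of an order at the ask.

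Group the first $2r$ arrivals into $r$ pairs. With probability at least $1/16$, a pair consists of a fast seller followed by a fast buyer. Under any routing in $\mathcal K$, such a pair produces an execution at the ask.

By Hoeffding's inequality and (5), outside an event of probability at most $Ce^{-c\sqrt r}$, there are at least $r/32$ such pairs and $X\le Cr^{3/4}$ throughout. So after $2r$ arrivals,
$$\mathbb ES^a\le Ce^{-cr^{1/4}}.$$
The constants depend on the initial state but not on the routing.

Thus $U(x,y)$ is finite. It is a uniform limit of polynomials in finitely many routing probabilities, so it is continuous on $\mathcal K$. The best reply correspondence on the free coordinates therefore has a closed graph and nonempty convex values. Such a correspondence from a compact convex subset of a locally convex Hausdorff space to itself has a fixed point [Fan, 1952; Glicksberg, 1952]. We take this routing.

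**A lower bound on $U$.** Put $\gamma=2.1/N^2$ and
$$f(x)=\frac2N-\gamma(x+1)\quad(x\ge2),\qquad f(1)=f(2)-2\gamma .$$
Insert $f$ in the equation for $U$. An execution of size $j$ contributes
$$e_j=\frac{j^2}{x(x-j)}+\Big(1-\frac jx\Big)f(x-j)-f(x).$$
If $x-j\ge2$, then
$$e_j\ge j\Big[\frac1{x^2}-\frac2{Nx}+\gamma+\gamma\frac{x-j+1}x\Big]\ge j\Big[\gamma-N^{-2}+\gamma\frac{x-j+1}x\Big].$$
The only other case is $j=1$, $x=2$, where $e_1=1/2-O(1/N)$. So in all cases $e_j\ge0$ and $e_1\ge2\gamma-N^{-2}$.

A posting of size $j$ lowers $f$ by at most $\gamma j$. For $x\ge2$, the total drift including the waiting cost is therefore at least $\gamma(1-b)-2N^{-2}\ge0$. At $x=1$ fast sellers post, and the drift is at least $2\gamma-b\gamma-N^{-2}\ge0$.

Hence the payoff collected so far, plus $S^a_tf(X_t)$, is a submartingale. Since $f\le2/N$ and $\mathbb ES_t^a\to0$, we obtain $U\ge f$.

**The two regions.** We have $f>0$ on $[1,n+L]$. So posting is strictly optimal for $x\le n$, and the constraint imposed at $x=1$ does not bind. If $xy\le N^2/3$, then
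$$U(x+j,y)\ge-\gamma x>-1/y,$$
and posting is again strictly optimal.

On the other hand, Lemma 4.1 gives $U(x+j,y)\le g(x)-x/(4N^2)$. This is less than $-2L/N$ once $x\ge C(L)N\sqrt{\log N}$. For $y\ge N$ we have $j/(y-j)\le2L/N$, so the seller consumes. ∎

### A.2 Proof of Proposition 5.3

For an integer $R'\ge R$, the chain cannot leave $\Omega=\{\min(x,y)\le R'\}$. Indeed, $y$ rises only when $x<2L$. By Proposition 5.2, $x$ cannot cross $R'$ upwards when $y>R'$. Every state belongs to such a set.

Let $r=R'+1$. Let $p>0$ be the probability that an arrival is a non-SOR sell order of size $j_*$. Start in $\Omega$ with $k\ge(r+2)L$, so that $y\le R'$. During the next $r$ arrivals, $k$ stays positive and no buy order is lost. With probability $p^r$, all these arrivals are non-SOR sell orders of size $j_*$, and then one of them is lost. By (2), $\mathbb E|k|$ falls by at least $p^r$. The case $k\le-(r+2)L$ is symmetric.

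Thus $|k|$ has uniformly negative $r$-step drift outside a finite subset of $\Omega$. By the criterion of Foster [1953], the mean return time to that subset is finite from every state of $\Omega$.

The state $o=(1,2j_*)$ can be reached from anywhere. Use fast buyers until $x=1$, non-SOR sellers until $y<2j_*$, and fast buyers again. So $o$ has finite mean hitting and return times. This gives the existence and uniqueness of $\pi$. Taking $R'=R$ gives its support.

At each visit to $o$, the next arrival halves $S$ with probability at least $p$. Hence $W$ is finite. ∎

### A.3 Proof of Proposition 5.4

**Long bid queue: an explicit subsolution.** Define
$$w(x,y)=\begin{cases}ny+\frac12(n-x)(3n+x-1),&0\le x\le n,\\[2pt] n\,(y+n-x)_+^2/y,&x\ge n,\end{cases}\qquad\Phi=yw .$$
Two identities hold:
$$\Phi(x,y-1)=\Phi(x+1,y)\quad(x\ge n),\qquad w(1,y+1)-w(1,y)=n=w(0,y)-w(1,y).$$
The first covers the fast sellers who consume, since they do so only when $x>n$. The second covers the forced fast buyers. So the fast part of $y\mathcal Aw$ always equals
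$$\Phi(x+1,y)-2\Phi(x,y)+\Phi(x-1,y).$$
This is $-y$ for $x<n$, is $n-y$ for $x=n$, and is nonnegative for $x>n$.

The function $w$ is $2n$-Lipschitz in each variable, and $0\le w\le ny+2n^2$. The slow part of $\mathcal Aw$ is therefore at least $-2b(3n+2n^2/y)$. Since $bN\le H^{-7}$, we get
$$\mathcal Aw\ge-1.01\qquad\text{for }y\ge y_1/100 .$$

Start from $x<2L$ and $y\ge y_1$. Let $\sigma$ be the first time at which $Y<y_1/100$. By (1), $S_\sigma\le1/100$, and $w\le3n^2$ at that time. Optional stopping gives
$$w(x,y)\le1.01\,W(x,y)+0.03n^2+\mathbb E\big[S_t(nY_t+2n^2)\big].$$
Since $\mathbb ES_t$ is nonincreasing and integrable, $t\,\mathbb ES_t\to0$. By (5), $\mathbb EY_t^2=O(t)$. So the last term tends to $0$ by the Cauchy–Schwarz inequality.

Finally, $w(x,y)\ge\frac32n(n-2L)=(1.215-o(1))N^2$. Hence $W\ge1.1N^2$.

**Short bid queue: a sum over two scales.** Start from $x<2L$ and $y\le y_1$. Choose
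$$h\in[N/H,\,N/100]\ \text{ a power of }2,\qquad M\in[NH,\,NH^2]\ \text{ a power of }4 .$$
There are at least $c(\log H)^2$ such pairs, with $c$ absolute. For each pair we follow the paths on which $k$ falls to $-h$, rises to $M$, and stays near $M$ for a while. We show that these paths contribute a fixed multiple of $N^2$ to $W$.

Note that $-h/100<k_0<2L$. All intervals below have length at most $2NH^2$, so Lemma 4.2 applies to them.

*Stage 1.* Let $\rho$ be the exit time of $k$ from $(-2h,h)$. Apply Lemma 4.2 first to $(-h,h)$ and then to $(-2h,h)$. With probability at least $\frac19\cdot\frac1{13}$, the imbalance falls to $-h$ or below and then exits at the top.

Up to $\rho$ we have $Y\le3h$ and $X\le5h\le n$. So all SOR sellers post, and only slow orders are executed at the bid. By (1),
$$\mathbb E[1-S_\rho]\le b\,\mathbb E\int_0^\rho\frac{dt}{\bar Y_t}.$$

For $1\le2^i\le2h$, let $\rho_i$ be the exit time from $(-2^i,h)$, taken to be $0$ if $k_0$ lies outside. Lemma 4.2 gives $\mathbb E\rho_i\le C(L)2^ih$. On $[\rho_{i-1},\rho_i)$ we have $\bar Y\ge2^{i-1}$. Summing over $i$,
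$$\mathbb E[1-S_\rho]\le C(L)\,bh\log N=o(1).$$

So with probability at least $1/150$, the path behaves as described and $S_\rho\ge1/2$. On this event, (1) gives $h/2\le Y_\rho\le3h$.

*Stage 2.* Put $a=N^2/(100M)$. We next require that $k$ leave $(h/2,M)$ at the top, and that the slow volume arriving meanwhile be at most $a$.

The exit is at the top with probability at least $h/(8M)$. The mean duration of the stage is at most $2Mh$. So the volume condition fails with probability at most
$$\frac{4bMh}a=\frac hM\cdot\frac{400bM^3}{N^2}\le\frac hM\cdot\frac{400}H .$$
The stage therefore succeeds with probability at least $h/(16M)$.

*Stage 3.* During the next $M^2/100$ units of time, we require that the net fast flow stay within $M/4$ of zero, and that the slow volume again be at most $a$. By the inequalities of Kolmogorov and Markov, this has probability at least $1-0.32-2/H\ge1/2$. On this event $k$ stays in $(M/2,2M)$.

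*The contribution of one pair.* Suppose all three stages succeed. During Stages 2 and 3 we have $k>h/2>2L$. So nothing is posted at the bid, and $X\le2M+3h\le3M$. By Proposition 5.2, a fast seller can then consume only when $Y>N^2/(9M)$. Since $hM\ge N^2$, throughout these stages
$$Y_t\ge\min\Big(\frac h2,\ \frac{N^2}{9M}-1\Big)-2a\ge\frac{N^2}{20M},\qquad S_t=S_\rho\frac{Y_t}{Y_\rho}\ge\frac{N^2}{120Mh}.$$
Stage 3 thus contributes to $\mathbb E\int S_t\,dt$ at least
$$\frac1{150}\cdot\frac h{16M}\cdot\frac12\cdot\frac{M^2}{100}\cdot\frac{N^2}{120Mh}=c'N^2,$$
where $c'>0$ is absolute.

At any time $t$ counted here, $\min_{s\le t}k_s\in(-2h,-h]$ and $k_t\in(M/2,2M)$. These two facts determine $(h,M)$. So no time is counted for two different pairs, and the contributions add up. ∎

### A.4 Proof of Theorem 5.5

Suppose that, in some equilibrium, buyers consume whenever $x>m$. The buyer at $(m+1,1)$ must then have $V(m+1,2)\le-1/m$. Since $G\ge0$, this forces $W(m+1,2)\ge N^2/m$. Here $b=\lambda^-/\lambda$, so a contradiction follows from
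$$W(m+1,2)\le600\,(1+m/b+1/b^2). \tag{6}$$

To prove (6), we use an observation of LLLL: pro-rata matching has the same expectations as filling a uniformly chosen lot. Let $T$ be the time at which a tagged bid lot is filled, truncated at an arbitrary finite horizon. Before $T$, let $T_0$, $T_1$ and $T_c$ be the times spent in $\{y=1\}$, in $\{y\ge2\}$ and at $(1,1)$.

*Size of the queue.* We have $k_0\ge0$, and no sell order is lost while $k<0$. So $-k\le2Z_T^*$ up to $T$. Buyers post only when $x\le m$, so $Y\le J:=m+1+2Z_T^*$ up to $T$. Doob's inequality gives
$$\|J\|_2\le2m+6\sqrt{(1+b)\,\mathbb ET}.$$

*Time with $y\ge2$.* Non-SOR sellers fill the tagged lot at rate $b\,\mathbf 1_{Y\ge2}/Y$. Let $\Theta$ be the integral of this rate up to $T$. At any time, the conditional mean of the remaining integral is at most $1$. Hence $\mathbb E\Theta^2\le2\,\mathbb E\Theta\le2$. Since $T_1\le J\Theta/b$, we get $\mathbb ET_1\le\sqrt2\,\|J\|_2/b$.

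*Time at the corner.* At $(1,1)$, $Y$ jumps to $2$ at rate $1$. Each such jump is preceded by its own jump from $2$ to $1$, which fills the tagged lot with probability $1/2$. Hence $\mathbb ET_c\le2$.

*Time with $y=1$.* The time spent in $\{x=1\}$ is at most $T_1+T_c$. Taking expectations in (2) gives
$$b\,\mathbb ET_0\le m+\mathbb EJ+b\,(\mathbb ET_1+\mathbb ET_c).$$

Together these bounds yield
$$\mathbb ET\le2+\frac{m+4\|J\|_2}b\le2+\frac{9m}b+\frac{24}b\sqrt{(1+b)\,\mathbb ET}.$$
So $\mathbb ET\le4+18m/b+576(1+b)/b^2$. Letting the horizon tend to infinity proves (6). ∎

### A.5 Proof of Theorem 6.2

Constants now depend on the fixed data. Both $b$ and the rescaled rate $\beta=\beta_{j_*}/\lambda$ are of exact order $N^{-2}$. Jumps and rates are bounded, so by truncation every Lipschitz function of the state has zero mean drift under $\pi$.

**Volume.** The fast drift of $(n-x)_+^2$ is $-(2n-3)$ at $x=1$ and at most $2$ elsewhere. Its slow drift is $O(bn)$. Hence $\pi(x=1)\le C/N$.

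Balancing the flows into and out of $\{x=i\}$ gives $\pi(x=i+1)\le4\pi(x=i)$. Therefore
$$\pi(x<2L)\le C/N. \tag{7}$$
In stationarity, the volume executed at the bid equals the volume posted there. By (7), this is $O(1/N)$ per unit time. The volume executed at the ask is at least $\pi(x\ge2)=1-O(1/N)$. This proves the first assertion.

**Imbalance.** By (7), buy volume is lost at mean rate $D=O(N^{-3})$. Since $k$ has zero mean drift, sell volume is lost at the same rate. So $\beta\,\pi(y<2j_*)\le D$.

If no order were lost, the drift of $|k-i|$ would be at least $2\cdot\mathbf 1_{k=i}$. Losses change its mean by at most $2D$. Thus
$$\pi(y<2j_*)\le C/N,\qquad\pi(k=i)\le CN^{-3}\quad\text{for all }i. \tag{8}$$
In particular $\pi(0\le k\le2N^2)\le C/N$.

It remains to bound $\pi(k>2N^2,\ y\ge2j_*)$. Run the stationary chain until $t=2R/\beta=O(N^3\sqrt{\log N})$, and suppose it ends in this set. There are two possibilities.

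- If $k\ge2L$ throughout, then $Y$ does not increase and $Y_0\le R$. Every non-SOR sell order of size $j_*$ was executed, so there were at most $R$ of them. Their number is Poisson with mean $2R$, so this has probability at most $2/R$.
- Otherwise $k$ rose from below $3L$ to above $2N^2$ with no buy order lost. By (2), $Z_t^*\ge N^2/2$. This has probability $O(t/N^4)=O(\sqrt{\log N}/N)$.

This proves the second assertion.

**Price.** Under $\pi$, we have $x\le R$ on $\{k<0\}$. In units of $\delta$, fast buyers therefore pay premiums at mean rate at least
$$\pi(x\ge2,\ k<0)/R=(1-o(1))/R .$$

Trades at the bid with $y>N$ have volume rate $O(1/N)$ and discount at most $2L/N$. Those with $y\le N$ have discount at most $1$. Since $\min(y,N)$ has zero mean drift, their volume rate is at most
$$2\pi(x<2L,\ y<N)\le2\pi(|k|\le N)=O(N^{-2}),$$
by (8).

So discounts are paid at rate $O(N^{-2})=o(1/R)$. The total volume rate is bounded and $R\le CN\sqrt{\log N}$, which proves the third assertion. ∎
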